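# On the Glivenko-Cantelli Problem in Stochastic Programming: Infinitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study empirical approximations of expected optimal values when the right hand side of the constraints lies in a separable Banach space. For finite, continuous value functions that are bounded on balls and form a separable family, we give a condition under which uniform convergence always passes from the right hand sides to integrably bounded optimal values. The condition is also necessary if the distribution is atomless and the value at zero is integrable. For linear recourse it means that the dual feasible set is compact (uniformly convex spaces), is weakly compact (spaces of continuous functions), or has finite shattering dimension at every scale (spaces $L^1$). Boundedness of this set is enough only in finite dimension.

**Key words:** Stochastic Programming, Empirical Measures, Uniform Convergence, Banach Spaces.

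# 1 Introduction

A corrective decision often has to restore a balance at every instant of a planning period, or at every point of a region. The discrepancy to be corrected is then a function, and the second stage of the stochastic program has infinitely many constraints.

Let $(\Omega,\Sigma,P)$ be a probability space, $X$ a set of first stage decisions and $E$ a separable real Banach space. We consider recourse functions

$$f(x,\omega)=\Phi(\omega,b(x,\omega)),\tag{1.1}$$

where $b(x,\omega)\in E$ is the right hand side and $\Phi(\omega,\cdot)$ is the value function of the second stage. No continuity of $b$ in $x$ is required. The leading case is *linear recourse*,

$$\Phi(\omega,z)=\inf\{q(\omega)y\mid W(\omega)y=z,\ y\in K\}.\tag{1.2}$$

Here $K\ni0$ is a convex cone in a vector space, and $q(\omega)$ and $W(\omega)$ are linear. The dual feasible set is

$$U(\omega)=\{u\in E^*:\ \langle u,W(\omega)y\rangle\le q(\omega)y\ \text{ for all }y\in K\}.$$

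An i.i.d. sample $s=(s_1,s_2,\dots)$ defines empirical measures $P_n=\frac1n\sum_{i\le n}\delta_{s_i}$. Writing $Pg$ for $\int g\,dP$, we estimate $F(x)=Pf(x,\cdot)$ by $F_n(x)=P_nf(x,\cdot)$.

Pflug, Ruszczyński and Schultz [15, Theorem 3.1] treated finite linear programs. They proved that if $P_nb(x,\cdot)\to Pb(x,\cdot)$ uniformly in $x$ a.s., then $F_n\to F$ uniformly a.s. They assumed that $U(\omega)$ is nonempty and that $U$ and $b$ have square integrable bounds. They also covered a random finite number of columns, under a consistency condition on the distribution, and convex programs with a Slater point. The number of constraints is finite in all these results.

Our question is this: *which second stage problems, with any number of constraints, pass uniform convergence from the right hand sides to the optimal values?* We answer it for finite continuous value functions that are bounded on balls and form a separable family (conditions (B1) and (B2) below), and for optimal values with an integrable bound. The answer is a continuity property of $\Phi(\omega,\cdot)$, which we call regularity. It is sufficient (Theorem 3.1). It is necessary when $P$ is atomless and $\Phi(\cdot,0)$ is integrable (Theorem 4.2). For linear recourse and atomless $P$, Theorem 5.3 makes it explicit:

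| Space of right hand sides | Necessary and sufficient: almost surely, $U(\omega)$ |
|---|---|
| uniformly convex, e.g. $L^p$, $1<p<\infty$ | is norm compact |
| $C(T)$, $T$ compact metric | is weakly compact |
| $L^1$ | has finite shattering dimension at every scale |

The first line does not need (B2). Our results contain the three convergence theorems of [15], and they show that a bounded dual feasible set is insufficient in every infinite dimensional space.

The closest earlier result is the preservation theorem of van der Vaart and Wellner [21]: a continuous function of finitely many Glivenko-Cantelli classes with bounded expectations is again such a class if it has an integrable envelope. This corresponds to $E=\mathbb R^m$ and a deterministic $\Phi$ in Theorem 3.1. Maurer's contraction inequality [10] allows values in $\ell^2$, but its bound uses an independent sign for each coordinate and is not controlled by convergence of the means in norm. Park and Muandet [13] prove uniform laws for Hilbert space valued classes from entropy bounds in the norm, which we do not assume. Consistency results for stochastic programs in function spaces, such as [12], use compactness and continuity with respect to the decision. The strong laws of [19] concern Lipschitz integrands. That uniform convergence can fail for convex Lipschitz integrands on a Hilbert space is known from [17].

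Two ideas used below have antecedents elsewhere. Regularity is a nonlinear relative of the fact that absolutely summing operators turn the Pettis norm into the Bochner norm [4, 16]. The repeated splitting of intervals in Section 4 is modelled on the constructions of Petrov and Vershik [14] and of Ackerman, Freer and Patel [1].

# 2 The Glivenko-Cantelli problem in a Banach space

We write $B_R$ for the closed ball of radius $R$ in $E$, and $B^*$ for the unit ball of $E^*$ with its weak\* topology. Throughout, $X$ is a Borel subset of a Polish space, and $P$ and its powers are completed. Suprema of jointly measurable functions over $X$ or $X\times B^*$ are then measurable.

**Definition 2.1.** Let $g:X\times\Omega\to E$ be jointly measurable, with each $g(x,\cdot)$ Bochner integrable. We call $g$ a *$P$-uniformity class* if $\sup_x\|P_ng(x,\cdot)-Pg(x,\cdot)\|\to0$ a.s.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of all other variables. Put

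$$\hat R_n(g)=\mathbb E_\sigma\sup_x\Big\|\frac1n\sum_{i=1}^n\sigma_ig(x,s_i)\Big\|,\qquad R_n(g)=\mathbb E\hat R_n(g).$$

**Theorem 2.2.** ([6, 18]; see also [20, Sections 2.3 and 2.4].) *The following statements are equivalent:*

- *(a) $g$ is a $P$-uniformity class and $\sup_x\|Pg(x,\cdot)\|<\infty$;*
- *(b) $\sup_x\|g(x,\cdot)\|$ is integrable and $R_n(g)\to0$.*

The cited results concern real functions. They apply here through the class $\langle u,g(x,\cdot)\rangle$, $(x,u)\in X\times B^*$.

We also use the symmetrization inequality $\mathbb E\sup_x\|(P_n-P)g(x,\cdot)\|\le2R_n(g)$ and two contraction inequalities [9, Theorems 4.4 and 4.12]. For vectors $z_i$ in a normed space, numbers $|a_i|\le1$ and a bounded set $S\subset\mathbb R^n$,

$$\mathbb E\Big\|\sum\sigma_ia_iz_i\Big\|\le\mathbb E\Big\|\sum\sigma_iz_i\Big\|,\tag{2.1}$$

$$\mathbb E\sup_{t\in S}\Big|\sum\sigma_i|t_i|\Big|\le2\,\mathbb E\sup_{t\in S}\Big|\sum\sigma_it_i\Big|.\tag{2.2}$$

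A random vector $Z$ in $E$ is *simple* if it takes finitely many values. With independent copies $Z_i$ of $Z$, let

$$|Z|_w=\sup_{u\in B^*}\mathbb E|\langle u,Z\rangle|,\qquad r_k(Z)=\mathbb E\Big\|\frac1k\sum_{i=1}^k\sigma_iZ_i\Big\|.$$

The first quantity is the Pettis norm. The second measures the speed of the law of large numbers for $Z$. A *rate* is a sequence $\rho=(\rho_0,\rho_1,\dots)$ of positive numbers tending to zero. We call $Z$ *$\rho$-admissible* if it is simple, $\|Z\|\le\rho_0$, and $r_k(Z)\le\rho_k$ for all $k\ge1$.

Let $\mathcal C(E)$ be the space of continuous real functions on $E$ that are bounded on balls. Its topology is given by the pseudometrics $d_R(\varphi,\psi)=\sup_{B_R}|\varphi-\psi|$.

**Definition 2.3.** A function $\varphi\in\mathcal C(E)$ is *regular* if for every rate $\rho$ and every $\epsilon>0$ there is $\delta>0$ such that

$$\mathbb E|\varphi(Z)-\varphi(Z')|\le\epsilon$$

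whenever $Z,Z'$ are $\rho$-admissible vectors on a common probability space and $|Z-Z'|_w\le\delta$.

The definition involves neither $P$ nor a class of functions. The next three lemmas connect it with uniformity classes.

**Lemma 2.4.** *Let $Z$ be simple, with $\|Z\|\le R$.*

- *(i) $r_k(Z)$ is nonincreasing in $k$. If $Z$ takes at most $n$ values, then $r_k(Z)\le R\sqrt{n/k}$.*
- *(ii) Replacing $Z$ by its conditional expectation given a finite partition does not increase $r_k$.*
- *(iii) Conditioning on an event of probability at least $\theta$ multiplies $r_k(Z)$ and $|Z|_w$ by at most $1/\theta$.*
- *(iv) $\mathbb E\sup_{u\in B^*}\frac1k\sum_{i\le k}|\langle u,Z_i\rangle|\le|Z|_w+4r_k(Z)$.*

**Proof.** A mean of $k+1$ terms is the average of the means obtained by omitting one term, which gives monotonicity. If the values of $Z$ have probabilities $p_j$, collecting equal values gives $kr_k(Z)\le R\sum_j\sqrt{kp_j}\le R\sqrt{kn}$. Part (ii) is Jensen's inequality.

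For (iii), let the event $B$ have probability $p$, and let $Z^B$ have the conditional law of $Z$. Then $1_BZ$ is distributed as $\xi Z^B$, where $\xi$ is an independent Bernoulli variable of mean $p$. Jensen's inequality and (2.1) yield $p\,r_k(Z^B)\le r_k(1_BZ)\le r_k(Z)$. The claim about $|\cdot|_w$ is immediate. Part (iv) follows from symmetrization and (2.2). □

For a fixed sample, let $Z_{n,x}$ denote the random vector $i\mapsto b(x,s_i)$ on $\{1,\dots,n\}$ with the uniform distribution. A finite measurable partition $\Pi$ of $\Omega$ groups the indices $i$ according to the cell containing $s_i$. Let $Z^\Pi_{n,x}$ be the conditional expectation of $Z_{n,x}$ given this grouping.

**Lemma 2.5.** *Let $b$ be a $P$-uniformity class with $\|b\|\le R$. For almost every sample there is a rate $\rho$ such that all vectors $Z_{n,x}$ and $Z^\Pi_{n,x}$ are $\rho$-admissible.*

**Proof.** The number $\sup_xr_k(Z_{n,x})$ is at most the average, over $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, of

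$$\mathbb E_\sigma\sup_x\Big\|\frac1k\sum_{j=1}^k\sigma_jb(x,s_{i_j})\Big\|.$$

Tuples with a repeated index contribute at most $Rk^2/n$. By the strong law for $U$-statistics, almost every sample therefore satisfies

$$\limsup_n\sup_xr_k(Z_{n,x})\le R_k(b)\quad\text{for all }k.$$

Fix such a sample and $\eta>0$. By Theorem 2.2 there are $k_0,n_0$ with $r_{k_0}(Z_{n,x})\le\eta$ for all $x$ and all $n\ge n_0$. For $k\ge k_0$, Lemma 2.4(i) gives

$$\sup_{n,x}r_k(Z_{n,x})\le\max\big(\eta,R\sqrt{n_0/k}\big).$$

Hence $\rho_0=R$ and $\rho_k=1/k+\sup_{n,x}r_k(Z_{n,x})$ define a rate. By Lemma 2.4(ii), it also serves for every $Z^\Pi_{n,x}$. □

**Lemma 2.6.** *Let $b$ be as in Lemma 2.5 and let $\delta>0$. There is a finite measurable partition $\Pi$ such that, almost surely, $\sup_x|Z_{n,x}-Z^\Pi_{n,x}|_w\le\delta$ for all large $n$.*

**Proof.** Put $\eta=\delta/8$ and $G=\{\langle u,b(x,\cdot)\rangle:x\in X,\ u\in B^*\}$. We first recall why $G$ is totally bounded in $L^1(P)$ (cf. [18]). By (2.2) and Theorem 2.2, the functions $|g-g'|$, $g,g'\in G$, form a $P$-uniformity class. So for some realization of some $P_n$, the distances of $L^1(P_n)$ and $L^1(P)$ differ on $G$ by at most $\eta$. The bounded class $G$ contains a finite $\eta$-net for $L^1(P_n)$, and this is a $2\eta$-net for $L^1(P)$.

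Consequently there are simple functions $g_1,\dots,g_N$ with $\min_jP|g-g_j|\le3\eta$ for all $g\in G$. Let $\Pi$ be the partition they generate. Each class $\{|g-g_j|:g\in G\}$ is again a $P$-uniformity class. Thus almost surely, for large $n$, we have $\min_jP_n|g-g_j|\le4\eta$ for all $g\in G$.

Conditional expectation given $\Pi$ is a contraction of $L^1(P_n)$ that fixes every $g_j$. It therefore moves each $g\in G$ by at most $8\eta$. □

# 3 Approximating the recourse function

We use three assumptions.

**(B1)** $\Phi(\cdot,z)$ is measurable for every $z$, and $\Phi(\omega,\cdot)\in\mathcal C(E)$ for every $\omega$.

**(B2)** There is a separable subset of $\mathcal C(E)$ that contains $\Phi(\omega,\cdot)$ for almost all $\omega$.

**(B3)** $b:X\times\Omega\to E$ is a $P$-uniformity class and $\sup_x\|Pb(x,\cdot)\|<\infty$.

Since $E$ is separable, (B1) implies that $\Phi$ is jointly measurable and that $\omega\mapsto d_R(\Phi(\omega,\cdot),\varphi)$ is measurable for each $\varphi\in\mathcal C(E)$.

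We say that $\Phi$ *preserves $P$-uniformity* if (1.1) is a $P$-uniformity class for every $X$ and every $b$ satisfying (B3) for which $\sup_x|f(x,\cdot)|$ is integrable. By Theorem 2.2, this integrability is unavoidable when $F$ is bounded.

**Theorem 3.1.** *Assume* (B1) *and* (B2). *If $\Phi(\omega,\cdot)$ is regular for almost all $\omega$, then $\Phi$ preserves $P$-uniformity.*

**Proof.** *Step 1.* Let $\varphi$ be regular, and let $b$ satisfy (B3) with $\|b\|\le R$. We show that $R_n(\varphi\circ b)\to0$.

Fix a sample for which the conclusion of Lemma 2.5 holds, and for which that of Lemma 2.6 holds with each $\delta=1/l$, $l\in\mathbb N$. Let $\rho$ be its rate and let $\epsilon>0$. Choose $\delta=1/l$ as in Definition 2.3, and let $\Pi$ be the corresponding partition. For all large $n$ and all $x$,

$$\frac1n\sum_{i=1}^n\big|\varphi(b(x,s_i))-\varphi(Z^\Pi_{n,x}(i))\big|\le\epsilon.$$

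The value $\varphi(Z^\Pi_{n,x}(i))$ depends on $i$ only through the cell of $s_i$, and is bounded by $M=\sup_{B_R}|\varphi|$. Hence

$$\hat R_n(\varphi\circ b)\le\epsilon+\frac Mn\sum_{A\in\Pi}\mathbb E_\sigma\Big|\sum_{i\le n:\,s_i\in A}\sigma_i\Big|\le\epsilon+M\sqrt{|\Pi|/n}.$$

Thus $\hat R_n(\varphi\circ b)\to0$ a.s., and bounded convergence proves the claim.

*Step 2.* In the general case, both $v=\sup_x\|b(x,\cdot)\|$ and $\bar f=\sup_x|f(x,\cdot)|$ are integrable. Given $\epsilon>0$, choose $R$ with $P(\bar f1_{\{v>R\}})<\epsilon$. By (2.1) and Theorem 2.2, $b^R=1_{\{v\le R\}}b$ satisfies (B3).

By (B2), almost all functions $\Phi(\omega,\cdot)$ lie in the closure of a countable set of regular functions. So there are disjoint measurable sets $A_1,\dots,A_N\subset\{v\le R\}$ and regular functions $\varphi_1,\dots,\varphi_N$ with

$$d_R(\Phi(\omega,\cdot),\varphi_j)\le\epsilon\ \text{ on }A_j,\qquad\int_{\Omega\setminus\bigcup_jA_j}\bar f\,dP\le\epsilon.$$

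Using (2.1) to remove the indicators of the sets $A_j$, we get

$$R_n(f)\le2\epsilon+\sum_{j=1}^NR_n(\varphi_j\circ b^R).$$

The sum tends to zero by Step 1. Hence $R_n(f)\to0$, and Theorem 2.2 applies. □

**Corollary 3.2.** *If $E=\mathbb R^m$, every $\Phi$ satisfying* (B1) *preserves $P$-uniformity.*

**Proof.** The space $\mathcal C(\mathbb R^m)$ is separable. Given a continuous $\varphi$, a ball and $\epsilon>0$, there is $C$ with $|\varphi(z)-\varphi(z')|\le\epsilon+C\sum_j|z_j-z_j'|$ on that ball. Hence $\varphi$ is regular. □

This corollary can also be obtained by combining [21] with Step 2. It contains Theorems 3.1 and 5.1 of [15], where we read the almost sure bound on $b$ as holding for all $x$ simultaneously.

To see this, let (1.2) have $m$ rows and finitely or countably many measurable columns and costs. Let $K$ consist of the nonnegative sequences of finite support, and let $U(\omega)$ be nonempty and bounded. The polar of $W(\omega)K$ is the recession cone of $U(\omega)$, which is $\{0\}$, so $W(\omega)K=\mathbb R^m$. Thus $\Phi(\omega,\cdot)$ is finite and convex, hence continuous. It is measurable in $\omega$ as an infimum of values of countably many finite linear programs. Finally, $|f|$ is at most the product of the bounds on $U$ and $b$. In particular, conditions (A3) and (A4) of [15] on the number and distribution of the columns can be deleted.

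**Example**

Condition (B2) cannot be omitted from Theorem 3.1. Let $E=\ell^1$, let $\omega$ be a sequence of fair coin tosses in $\{0,1\}$, and put $\Phi(\omega,z)=\sum_j\omega_jz_j$. Each $\Phi(\omega,\cdot)$ is a bounded linear functional, hence regular. The unit vectors $b(x,\omega)=e_x$, $x\in\mathbb N$, satisfy (B3). Yet $F\equiv1/2$, while $\sup_xF_n(x)=1$ a.s.

# 4 Problems with irregular value functions

If $\varphi$ is not regular, there is a sequence of pairs $(Z_l,Z_l')$ witnessing this. Each vector obeys the law of large numbers at the same rate. That is much weaker than a uniform law for the whole sequence, as independent coin tosses show. We therefore rearrange the values of these vectors to obtain a single uniformity class.

For pairs $y_i=(z_i,z_i')$ and $\sigma\in\{-1,1\}^m$, define

$$\gamma_\sigma(y_1,\dots,y_m)=\max\Big\{\Big\|\sum_{i=1}^m\sigma_iw_i\Big\|:\ w_i\in\{z_i,z_i'\}\Big\}.$$

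Clearly,

$$\gamma_\sigma(y_1,\dots,y_m)\le\Big\|\sum_i\sigma_iz_i\Big\|+\sup_{u\in B^*}\sum_i|\langle u,z_i'-z_i\rangle|.\tag{4.1}$$

**Lemma 4.1.** *Let $\rho$ be a rate, $R=\rho_0$ and $D\subset B_R\times B_R$. Let $\mu_l$ be the laws of pairs $(Z_l,Z_l')$ of $\rho$-admissible vectors such that $\delta_l=|Z_l-Z_l'|_w\to0$ and $\limsup_l\mu_l(D)>0$. Then there exist:*

- *(i) partitions $\mathcal J_0=\{[0,1)\},\mathcal J_1,\dots$, where $\mathcal J_d$ is obtained by cutting each $J\in\mathcal J_{d-1}$ into $m_J\ge2$ intervals $J_1,\dots,J_{m_J}$ of equal length;*
- *(ii) functions $a_J:\{-1,1\}^{m_J}\to[0,\infty)$ with $\mathbb E_\sigma a_J(\sigma)\le2m_J/d$ for $J\in\mathcal J_{d-1}$;*
- *(iii) for each $L\ge1$, a map $y^L:[0,1)\to D$, constant on the intervals of $\mathcal J_L$, such that every $J\in\mathcal J_0\cup\dots\cup\mathcal J_{L-1}$ satisfies*

$$\gamma_\sigma\big(y^L(t_1),\dots,y^L(t_{m_J})\big)\le a_J(\sigma)\quad\text{for all }\sigma\text{ and all }t_1\in J_1,\dots,t_{m_J}\in J_{m_J}.\tag{4.2}$$

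The essential point is that $a_J$ does not depend on $L$.

**Proof.** We cut one interval at a time, finishing each generation before starting the next. When $J$ is cut, we fix $m_J$ and $a_J$.

At any stage, a *labelling* assigns a pair of vectors to each interval of the current partition. Call it *good* if all labels lie in $D$ and the resulting step function satisfies (4.2) for every interval cut so far. We maintain the following property.

(∗) There is $\theta>0$ such that, for infinitely many $l$, independent labels with law $\mu_l$ form a good labelling with probability at least $2\theta$.

Initially (∗) is the assumption on $D$. Suppose that it holds and that $J\in\mathcal J_{d-1}$ is to be cut. Choose $m=m_J\ge\max(2,d)$ with $9\rho_m\le\theta/(4d)$. Consider the infinitely many $l$ in (∗) for which $\delta_l\le\theta/(4d)$.

For a labelling $y$ of the intervals other than $J$, let $B(y)$ be the set of labels of $J$ that complete $y$ to a good labelling. By (∗), $\mu_l(B(y))\ge\theta$ with probability at least $\theta$.

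Fix such a $y$, and draw $Y_1,\dots,Y_m$ independently from $\mu_l$. With probability at least $\theta^m$ they all lie in $B(y)$. Given this event, they are independent with law $\mu_l(\cdot\mid B(y))$. Since $r_m(Z_l'-Z_l)\le2\rho_m$, inequality (4.1) and Lemma 2.4(iii), (iv) bound the conditional expectation of $\mathbb E_\sigma\gamma_\sigma(Y_1,\dots,Y_m)$ by

$$\frac m\theta(\rho_m+\delta_l+8\rho_m)\le\frac m{2d}.$$

By Markov's inequality, the event

$$Y_1,\dots,Y_m\in B(y),\qquad\mathbb E_\sigma\gamma_\sigma(Y_1,\dots,Y_m)\le m/d\tag{4.3}$$

has probability at least $\theta^{m+1}/2$ when $y$ is also drawn at random.

On this event, the function $\sigma\mapsto\lceil\gamma_\sigma(Y_1,\dots,Y_m)\rceil$ has mean at most $m/d+1\le2m/d$. It is one of at most $N=(\lceil Rm\rceil+1)^{2^m}$ functions, and $N$ does not depend on $l$. So one fixed function $a_J$ occurs together with (4.3) with probability at least $\theta^{m+1}/(2N)$, for infinitely many $l$.

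When this happens, label $J_1,\dots,J_m$ by $Y_1,\dots,Y_m$ and keep $y$ elsewhere. Inequality (4.2) holds for $J$ by the choice of $a_J$. For an interval $J'$ cut earlier, $J$ meets at most one of the pieces $J_i'$. An instance of (4.2) for $J'$ thus involves at most one new label, and it holds because that label belongs to $B(y)$. The new labelling is therefore good, and (∗) persists with a smaller $\theta$.

Finally, let $y^L$ be any good labelling at the stage when the current partition is $\mathcal J_L$. □

**Theorem 4.2.** *Assume* (B1) *and* (B2). *Let $P$ be atomless and let $\Phi(\cdot,0)$ be integrable. Then $\Phi$ preserves $P$-uniformity if and only if $\Phi(\omega,\cdot)$ is regular for almost all $\omega$.*

*If the latter condition fails, there are a countable set $X$ and a bounded $b$ satisfying* (B3) *such that $\sup_x|f(x,\cdot)|$ is integrable and*

$$\liminf_{n\to\infty}\sup_{x\in X}|F_n(x)-F(x)|>0\quad\text{a.s.}$$

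**Proof.** By Theorem 3.1, only the last assertion needs proof.

*Step 1: construction.* By (B2), $\Phi(\omega,\cdot)$ is a random element of a separable metrizable space, so it lies almost surely in the support of its law. That support therefore contains an irregular function $\varphi$.

There are a rate $\rho$, a number $\epsilon>0$ and pairs of $\rho$-admissible vectors with $|Z_l-Z_l'|_w\to0$ and $\mathbb E|\varphi(Z_l')-\varphi(Z_l)|>4\epsilon$. Put $R=\rho_0$, $M=\sup_{B_R}|\varphi|$ and

$$D=\{(z,z')\in B_R\times B_R:\ \varphi(z')-\varphi(z)>3\epsilon\}.$$

After interchanging $Z_l$ and $Z_l'$ where necessary, each pair lies in $D$ with probability at least $\epsilon/(4M)$. Apply Lemma 4.1, and write $y^L=(z^L,\tilde z^L)$.

The set $A=\{\omega:d_R(\Phi(\omega,\cdot),\varphi)\le\epsilon\}$ has positive probability, and

$$\Phi(\omega,z')-\Phi(\omega,z)>\epsilon\quad\text{for }\omega\in A,\ (z,z')\in D.\tag{4.4}$$

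As $P$ is atomless, there is a map $\tau:A\to[0,1)$ that is uniformly distributed under $P(\cdot\mid A)$. Let $X$ consist of all pairs $(L,I)$, where $L\ge1$ and $I$ is a possibly empty union of intervals of $\mathcal J_L$. Define

$$b((L,I),\omega)=\begin{cases}\tilde z^L(\tau(\omega))&\text{if }\omega\in A,\ \tau(\omega)\in I,\\ z^L(\tau(\omega))&\text{if }\omega\in A,\ \tau(\omega)\notin I,\\ 0&\text{if }\omega\notin A.\end{cases}$$

Then $\|b\|\le R$ and $|f|\le M+\epsilon+|\Phi(\cdot,0)|$.

*Step 2: the right hand sides converge uniformly.* Fix $d$. For each $J\in\mathcal J_{d-1}$, form from $s_1,\dots,s_n$ as many disjoint groups as possible, each consisting of one point from every set $\tau^{-1}(J_i)$, $i\le m_J$. These $m_J$ sets have equal probability. Hence, almost surely, only $o(n)$ sample points in $A$ remain ungrouped.

By (4.2), a group belonging to $J$ contributes to $\sum_i\sigma_ib(x,s_i)$ a vector whose norm is at most the value of $a_J$ at the signs of that group. This holds simultaneously for all $x=(L,I)$ with $L\ge d$. By Lemma 4.1(ii),

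$$\mathbb E_\sigma\sup_{L\ge d,\ I}\Big\|\frac1n\sum_{i=1}^n\sigma_ib((L,I),s_i)\Big\|\le\frac2d+o(1)\quad\text{a.s.}$$

The indices with $L<d$ give finitely many simple functions, which add $O(n^{-1/2})$ to $\hat R_n(b)$. Since $d$ is arbitrary, $\hat R_n(b)\to0$ a.s. Bounded convergence and Theorem 2.2 give (B3).

*Step 3: the optimal values do not.* Fix the sample and $n$. Let $I_L$ be the union of the intervals of $\mathcal J_L$ that contain some $\tau(s_i)$ with $i\le n$ and $s_i\in A$. Its length is at most $n2^{-L}$. By (4.4) and the bound on $f$,

$$F_n(L,I_L)-F_n(L,\emptyset)\ge\epsilon P_n(A),\qquad|F(L,I_L)-F(L,\emptyset)|\le2(M+\epsilon)n2^{-L}.$$

Letting $L\to\infty$ gives $\sup_x|F_n(x)-F(x)|\ge\epsilon P_n(A)/2$. The right side tends almost surely to $\epsilon P(A)/2>0$. □

# 5 Linear recourse with infinitely many rows

Let $\Phi$ be given by (1.2) and satisfy (B1). Then $\Phi(\omega,\cdot)$ is continuous and sublinear, and its continuous linear minorants are exactly the elements of $U(\omega)$. By the Hahn-Banach theorem, $U(\omega)$ is nonempty, bounded and weak\* closed, and

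$$\Phi(\omega,z)=\sup_{u\in U(\omega)}\langle u,z\rangle.$$

Condition (B2) now says that, outside a null set, the sets $U(\omega)$ form a separable family for the Hausdorff distance.

This is trivially so for fixed $q$ and $W$. It is also so if $K$ lies in a normed space, $(q,W)$ ranges over a norm separable set of bounded operators, and the infimum in (1.2) can be restricted to $\|y\|\le c(\omega)\|z\|$. Indeed, for two scenarios in which $c$ and $\|q\|$ are at most $C$, subadditivity bounds the $d_1$-distance of the value functions by $C\|q-q'\|+C^3\|W-W'\|$.

For a nonempty bounded set $U\subset E^*$, put $p_U(z)=\sup_{u\in U}|\langle u,z\rangle|$. We call $U$ *regular* if for every rate $\rho$ and every $\epsilon>0$ there is $\delta>0$ such that $\mathbb Ep_U(H)\le\epsilon$ for all $\rho$-admissible $H$ with $|H|_w\le\delta$.

**Lemma 5.1.** *The support function $\varphi$ of $U$ is regular if and only if $U$ is regular. Norm compact sets are regular. The ball $B^*$ is regular only if $\dim E<\infty$.*

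**Proof.** The first claim follows from the inequalities $|\varphi(z)-\varphi(z')|\le p_U(z-z')$ and $p_U(z)\le|\varphi(z)|+|\varphi(-z)|$.

If $u_1,\dots,u_N$ is an $\eta$-net of $U$, then $\mathbb Ep_U(H)\le\eta\rho_0+|H|_w\sum_j\|u_j\|$. This proves the second claim.

If $\dim E=\infty$, Dvoretzky's theorem [2] gives, for every $d$, vectors $e_1,\dots,e_d$ with $\frac12|a|_2\le\|\sum_ja_je_j\|\le|a|_2$ for all $a\in\mathbb R^d$. Let $H$ be uniform on these vectors. Then $\frac12\le\|H\|\le1$, $r_k(H)\le k^{-1/2}$ and $|H|_w\le d^{-1/2}$. So $B^*$ is not regular. □

The norm of $E$ is the value function of the problem $\min\{t\mid y=z,\ \|y\|\le t\}$, which has the form (1.2). By Theorem 4.2, the boundedness hypothesis of [15] is therefore insufficient in every infinite dimensional $E$, even for fixed recourse.

For $L^1$ we need a version of the scale-sensitive dimension of [3] that ignores null sets.

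**Definition 5.2.** Let $U\subset L^\infty(T,\nu)$ and $\epsilon>0$. The *shattering dimension* $\dim_\epsilon U$ is the supremum of all $d$ with the following property. There are disjoint sets $T_1,\dots,T_d$ of finite positive measure and numbers $\alpha_1,\dots,\alpha_d$ such that, for each $\sigma\in\{-1,1\}^d$, some $u_\sigma\in U$ satisfies

$$\sigma_i(u_\sigma-\alpha_i)\ge\epsilon\quad\text{a.e. on }T_i,\qquad i=1,\dots,d.$$

If the same inequalities are required at single points $t_i$ instead, these points are said to be *$\epsilon$-shattered*.

We shall use three known results.

**(F1)** ([7, 8]) If $E$ is uniformly convex, there are $C<\infty$ and $p\in(1,2]$ such that $\|\sum_jz_j\|\le C(\sum_j\|z_j\|^p)^{1/p}$ for every finite sequence with basis constant at most $2$. The latter means that $\|\sum_{j\le k}a_jz_j\|\le2\|\sum_ja_jz_j\|$ for all $k$ and all scalars $a_j$.

**(F2)** ([5, Section IV.9], [2, Section 5.3]) Let $T$ be a compact metric space and let $U\subset C(T)^*$ be bounded. If $U$ is relatively weakly compact, its elements have uniformly integrable densities with respect to one probability measure. Otherwise there are $\epsilon>0$ and an infinite sequence of disjointly supported functions $h_j\in B_1$ with $p_U(h_j)\ge\epsilon$.

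**(F3)** ([11, Theorem 1]) For every $\eta>0$ there is $\eta'>0$, and for every $d$ there is a number $N(\eta,d)$, with the following property. A finite class of measurable functions bounded by $1$ that $\eta'$-shatters no $d+1$ points contains, for every probability measure $Q$, an $\eta$-net for $L^1(Q)$ with at most $N(\eta,d)$ elements.

**Theorem 5.3.** *Let $P$ be atomless, and let $\Phi$ be given by* (1.2) *and satisfy* (B1).

- *(a) If $E$ is uniformly convex, then $\Phi$ preserves $P$-uniformity if and only if $U(\omega)$ is almost surely norm compact.*
- *(b) If $E=C(T)$ for a compact metric space $T$ and* (B2) *holds, then $\Phi$ preserves $P$-uniformity if and only if $U(\omega)$ is almost surely weakly compact.*
- *(c) If $E=L^1(T,\nu)$ is separable, $\nu$ is $\sigma$-finite and* (B2) *holds, then $\Phi$ preserves $P$-uniformity if and only if, almost surely, $\dim_\epsilon U(\omega)<\infty$ for all $\epsilon>0$.*

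*The three sufficiency statements hold for every $P$.*

**Proof.** *(a), sufficiency.* The space $E$ is reflexive, so $E^*$ is separable. Its compact subsets then form a separable family for the Hausdorff distance. Thus (B2) holds, and Lemma 5.1 and Theorem 3.1 apply.

*(a), necessity.* Since (B2) is not assumed, we give a direct construction. For a finite dimensional subspace $V\subset E^*$ with annihilator $V_\perp\subset E$, let

$$\beta(\omega,V)=\sup_{z\in V_\perp\cap B_1}\Phi(\omega,z)=\sup_{u\in U(\omega)}\operatorname{dist}(u,V).$$

The infimum $\beta(\omega)=\inf_V\beta(\omega,V)$ may be taken over the spans of initial segments of a dense sequence in $E^*$, so it is measurable. It vanishes exactly when $U(\omega)$ is compact. If compactness fails with positive probability, there are $\epsilon,M>0$ such that

$$A=\{\omega:\ \beta(\omega)>\epsilon,\ U(\omega)\subset MB^*\}$$

has positive probability. Take $\tau:A\to[0,1)$ uniformly distributed under $P(\cdot\mid A)$. Let $A_{L,j}$, $j\le2^L$, be the preimages of the dyadic intervals of length $2^{-L}$.

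Fix $L$. Following Mazur's method for basic sequences, we choose finite dimensional spaces $V_1\subset V_2\subset\dots$ and finite sets $D_j\subset(V_j)_\perp\cap B_1$, $j\le2^L$, in turn. First choose $V_j$ so that

$$\sup_{v\in V_j\cap B^*}\langle v,z\rangle\ge\tfrac12\|z\|\quad\text{on }\operatorname{span}(D_1\cup\dots\cup D_{j-1}).$$

Since $\beta(\cdot,V_j)>\epsilon$ on $A$, we can then choose $D_j$ so that $\max_{z\in D_j}\Phi(\omega,z)>\epsilon$ on $A_{L,j}$, outside a set of probability at most $4^{-L}$. Any sequence of vectors $z_j\in\operatorname{span}D_j$ has basis constant at most $2$.

Let $h_L(\omega)$ be the first maximizer in $D_j$ for $\omega\in A_{L,j}$. For a union $I$ of dyadic intervals of length $2^{-L}$, put $b((L,I),\omega)=h_L(\omega)$ on $\tau^{-1}(I)$, and $b((L,I),\omega)=0$ elsewhere. Then $\|b\|\le1$ and $|f|\le M$.

For $x=(L,I)$, the vector $z_j=(P_n-P)(1_{A_{L,j}}b(x,\cdot))$ lies in $\operatorname{span}D_j$ and has norm at most $(P_n+P)(A_{L,j})$. If $L\ge d$, (F1) gives

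$$\|(P_n-P)b(x,\cdot)\|\le2^{1/p}C\,\Big(\max_j(P_n+P)(A_{d,j})\Big)^{1-1/p}.$$

The maximum tends almost surely to $2^{1-d}P(A)$, and only finitely many $x$ have $L<d$. Since $d$ is arbitrary, (B3) follows.

By the Borel-Cantelli lemma, almost every $\omega\in A$ satisfies $\Phi(\omega,h_L(\omega))>\epsilon$ for all large $L$. Let $I_L$ be the union of the dyadic intervals containing the points $\tau(s_i)$ with $i\le n$, $s_i\in A$. Almost surely, $F_n(L,I_L)\ge\epsilon P_n(A)$ for large $L$, whereas $|F(L,I_L)|\le Mn2^{-L}$. Thus $f$ is not a $P$-uniformity class.

For (b) and (c), by Lemma 5.1 and Theorems 3.1 and 4.2, it suffices to identify the regular sets $U$.

*(b).* If $U$ is weakly compact, (F2) gives a probability measure $\lambda$ and, for each $\eta>0$, a number $N$ with $p_U(z)\le N\int|z|\,d\lambda+\eta\|z\|$. Hence $\mathbb Ep_U(H)\le N|H|_w+\eta\rho_0$, and $U$ is regular.

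If the weakly closed set $U$ is not weakly compact, let $H$ be uniform on the functions $h_1,\dots,h_d$ from (F2). Then $\|H\|\le1$, $r_k(H)\le k^{-1/2}$, $|H|_w\le1/d$ and $p_U(H)\ge\epsilon$. So $U$ is not regular.

*(c).* Suppose that $\dim_\epsilon U=\infty$. For arbitrary $d$, take the sets $T_i$ of Definition 5.2 and put

$$H=\frac1d\sum_{i=1}^d\sigma_i\frac{1_{T_i}}{\nu(T_i)}.$$

Then $\|H\|=1$, $r_k(H)\le k^{-1/2}$ and $|H|_w\le d^{-1/2}$. Moreover $\langle u_\sigma-u_{-\sigma},H\rangle\ge2\epsilon$, so $p_U(H)\ge\epsilon$. Thus $U$ is not regular.

Conversely, let all the dimensions be finite. By scaling, assume $U\subset B^*$. Let $H\not\equiv0$ be $\rho$-admissible and put $w(t)=\mathbb E|H(t)|$, so that $\int w\,d\nu\le\rho_0$.

Fix $k$ and $t$, and take independent copies $H_1,\dots,H_k$. The events $S_i=\{|H_i(t)|>kw(t)\}$ are independent, each of probability at most $1/k$. Also $\mathbb E_\sigma|\sum_j\sigma_jH_j(t)|\ge|H_i(t)|$ for every $i$. Restricting to the event that exactly one $S_i$ occurs, we get

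$$\mathbb E\Big|\sum_{j=1}^k\sigma_jH_j(t)\Big|\ge k\Big(1-\frac1k\Big)^{k-1}\mathbb E\big(|H_1(t)|1_{S_1}\big)\ge\frac ke\,\mathbb E\big(|H(t)|-kw(t)\big)^+.$$

Integration over $t$ yields

$$\mathbb E\int(|H|-kw)^+d\nu\le e\rho_k.\tag{5.1}$$

Let $\eta>0$. As $H$ is simple, there is a finite set $U_0\subset U$ with $p_U(H)\le p_{U_0}(H)+\eta$. Choose representatives of its elements, and delete a null set from $T$ so that the map $t\mapsto(u(t))_{u\in U_0}$ takes values only in its essential range.

Suppose that $U_0$ $\eta'$-shatters points $t_1,\dots,t_d$. The sets

$$\{t:\ |u(t)-u(t_i)|<\eta'/2\ \text{ for all }u\in U_0\},\qquad i\le d,$$

have positive measure. They are disjoint, because $u_\sigma-u_{-\sigma}$ has the sign $\sigma_i$ on the $i$th set. Passing to subsets of finite measure shows that $d\le\dim_{\eta'/2}U$.

By (F3), $U_0$ therefore contains an $\eta$-net $u_1,\dots,u_N$ for $L^1(Q)$, where $Q$ is proportional to $w\,d\nu$ and $N$ depends only on $U$ and $\eta$. For $u\in U_0$ and a nearest $u_j$,

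$$|\langle u-u_j,H\rangle|\le k\eta\rho_0+2\int(|H|-kw)^+d\nu.$$

Together with (5.1), this gives

$$\mathbb Ep_U(H)\le2e\rho_k+(1+k\rho_0)\eta+N|H|_w.$$

Choosing first $k$, then $\eta$, and finally the bound on $|H|_w$, we see that $U$ is regular. □

**Example**

Let $z\in L^1[0,1]$ be a net demand rate. It is to be covered from an initial stock bought at the random unit price $c(\omega)>0$. The minimal cost is

$$\Phi(\omega,z)=c(\omega)\max_{0\le t\le1}\int_0^tz(r)\,dr,$$

and (B1) and (B2) hold. The set $U(\omega)$ consists of the nonincreasing functions with values in $[0,c(\omega)]$. It is not compact, or even separable, in $L^\infty$.

Nevertheless, its shattering dimensions are finite. Pick a typical point in each $T_i$, and let the signs $\sigma_i$ alternate in the order of these points. The variation of $u_\sigma-u_{-\sigma}$ is at least $4\epsilon(d-1)$ and at most $2c(\omega)$. Hence $\dim_\epsilon U(\omega)\le1+c(\omega)/(2\epsilon)$, and this model preserves $P$-uniformity.

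In contrast, simple recourse with unit costs has $\Phi(\omega,z)=\int|z|$. For atomless $P$ it does not preserve $P$-uniformity.

# 6 Nonlinear recourse problems

Theorems 3.1 and 4.2 do not use convexity. In uniformly convex spaces their condition takes a familiar form.

**Theorem 6.1.** *Let $E$ be uniformly convex. A function $\varphi\in\mathcal C(E)$ is regular if and only if it is weakly continuous on every ball. If* (B1) *holds and almost all $\Phi(\omega,\cdot)$ have this property, then $\Phi$ preserves $P$-uniformity.*

**Proof.** Balls are compact and metrizable in the weak topology. If $\varphi$ is weakly continuous on $B_R$, it is therefore weakly uniformly continuous there. So for each $\epsilon>0$ there are $u_1,\dots,u_N\in E^*$ with

$$|\varphi(z)-\varphi(z')|\le\epsilon+\sum_j|\langle u_j,z-z'\rangle|\quad\text{on }B_R.$$

This gives regularity. The continuous functions on a compact metric space form a separable space, so (B2) holds automatically in the last assertion, and Theorem 3.1 applies.

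Conversely, suppose that $h_j\to0$ weakly and $|\varphi(z+h_j)-\varphi(z)|>\epsilon$ for all $j$. By continuity, $\inf_j\|h_j\|>0$. By the Bessaga-Pełczyński selection principle [2, Section 1.5], we may assume that $(h_j)$ has basis constant at most $2$.

Let $H$ be uniform on $h_1,\dots,h_d$. A signed sum of $k$ copies of $H$ equals $\sum_ja_jh_j$ with integers $a_j$, and $\mathbb E\sum_j|a_j|^p\le\mathbb E\sum_ja_j^2=k$. Hence (F1) gives $r_k(H)\le C'k^{1/p-1}$, and also $|H|_w\le C'd^{1/p-1}$, with $C'$ independent of $d$. The pairs $(z,z+H)$ show that $\varphi$ is not regular. □

Consider finally the convex problem of [15, Theorem 6.2],

$$f(x,\omega)=\min\{\psi_0(y)\mid\psi_i(y)\le b_i(x,\omega),\ i\le m,\ y\in Y\}.$$

Here $Y$ is convex and compact, the $\psi_i$ are finite convex functions, and Slater points exist with a uniform margin $\delta>0$. Put $\kappa=(\max_Y\psi_0-\min_Y\psi_0)/\delta$. A point that violates the constraints by $t$ becomes feasible when mixed with a Slater point with weight $t/(t+\delta)$, at an extra cost of at most $\kappa t$. Hence $f=\varphi\circ b$ for the Lipschitz function

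$$\varphi(z)=\min_{y\in Y}\Big[\psi_0(y)+\kappa\max_i(\psi_i(y)-z_i)^+\Big].$$

That theorem thus follows from Corollary 3.2.

It does not extend to semi-infinite constraints. For $z$ in the unit ball of $C[0,1]$, the problem

$$\min\{y\mid-y\le z(t)\text{ for all }t\in[0,1],\ |y|\le2\}$$

has Slater margin $1$ and value $\max_t(-z(t))$. This is the support function of the negatives of all probability measures on $[0,1]$, a set that is not weakly compact. For atomless $P$, Theorems 5.3(b) and 4.2 provide a bounded $b$ satisfying (B3) for which uniform convergence fails. By homogeneity, we may take $\|b\|\le1$.

# 7 Concluding remarks

Under the sufficient conditions above, let $x_n$ be an $\epsilon_n$-minimizer of $f_0+F_n$ over $X$, where $f_0$ is a first stage cost and $\epsilon_n\to0$. Then $x_n$ minimizes $f_0+F$ up to the error $\epsilon_n+2\sup_x|F_n-F|$, which tends to zero almost surely. This needs neither compactness of $X$ nor continuity in $x$.

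The necessity statements concern the totality of right hand sides satisfying (B3). An irregular second stage may still behave well for a particular $b$. The restriction to atomless measures cannot simply be dropped: on a countable probability space, every class with an integrable envelope is a $P$-uniformity class.

For linear recourse in uniformly convex spaces, our criterion does not need (B2). In general spaces, the example in Section 3 shows that without (B2) the dependence of $\Phi$ on $\omega$ must enter the criterion. We leave that case open, as well as the case of value functions that take the value $+\infty$.
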